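# The Cost of Concise Image Representations: How Many Multiplications Does a Deep Decoder Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Untrained networks such as the deep decoder represent natural images about as concisely as wavelets. However, a wavelet expansion of an $n$-pixel image is decoded with $O(n)$ operations, whereas the deep decoder spends thousands of multiplications per pixel. In this paper, we determine how far this cost can be reduced by choosing the number of channels in each layer. We count the multiplications in a dense, layer-by-layer evaluation of a grayscale decoder with linear output and unrestricted real weights. Representing all $s$-term wavelet expansions takes $\Theta(n\sqrt s)$ multiplications. Moreover, the cost is itself a barrier to overfitting: the largest fraction of Gaussian noise that a decoder with $T\gtrsim n$ multiplications can fit is $\Theta(\min\{1,T^{2/3}\log^2(n)/n\})$, however many parameters it has. For denoising bounded images of bounded variation at a constant noise level, the best worst-case error at cost $O(n)$ is $n^{-2/5}$, and reaching the wavelet rate $n^{-1/2}$ takes cost $n^{5/4}$, all up to logarithmic factors. The lower bounds hold for every fixed input and also for feedforward convolutional generators. The constructions use bilinear upsampling and an input of constant size and full row rank.

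## 1 Introduction

An image model is useful if it describes images with few numbers, and if those numbers can be turned back into an image quickly. Wavelets do both. Natural images are well approximated by few wavelets, and the inverse transform takes a constant number of operations per pixel, regardless of how many coefficients are kept.

Following the deep image prior [UVL18], Heckel and Hand [HH19] showed that a small untrained network, the deep decoder, shares the first property. In their experiments, a decoder with $N$ weights approximates an image about as well as its $N$ largest wavelet coefficients do. They also bounded the noise that a one-layer decoder can fit in terms of its number of parameters.

The deep decoder does not share the second property. With 128 channels it performs about 22,000 multiplications per pixel. More generally, an equal-width decoder that represents all $s$-term wavelet expansions has at least $s$ parameters, and thus performs at least of order $s/\log n$ multiplications per pixel.

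Most of this work is done in the last layers, because a weight is used once for each pixel of its layer. It is therefore tempting to move the weights to the coarse layers, where they are almost free. Can a well-chosen sequence of widths make the deep decoder as fast as wavelets without making it less expressive?

In this paper, we show that it cannot, and we identify the best possible trade-off. The cost $T$ is the number of multiplications in the dense matrix products of the network. Our contributions, for the model defined in Section 3, are as follows:

- **Matching $s$ wavelets costs $\Theta(\sqrt s)$ per pixel.** Tapering the last layers achieves this cost, a nearly quadratic saving over equal widths. No other widths do better, and neither do convolutions.
- **The cost limits overfitting.** A decoder of cost $T$ fits at most a fraction $O(T^{2/3}\log^2(n)/n)$ of Gaussian noise. This holds for multi-layer and over-parameterized decoders, and it is sharp, including the logarithm.
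- **Fast decoders denoise worse than wavelets.** On bounded images of bounded variation, the best worst-case error at cost $T$ is $T^{-2/5}$ for $T$ between $n$ and $n^{5/4}$, up to logarithmic factors. Wavelet thresholding attains the rate $n^{-1/2}$ in linear time.
- **Pruning and fast matrix multiplication have limits too.** If only non-zero weights are counted, exactly matching $s$ wavelets costs $\Theta(n\log s)$. With fast matrix multiplication, exactly representing all images costs $n^{\omega/2+o(1)}$, where $\omega$ is the matrix multiplication exponent.

Section 2 states the result on image representations, and Section 3 gives the formal model. Section 4 treats denoising, and Section 5 covers related work. Section 6 explains the bottleneck behind the lower bounds. All proofs are in the appendix.

## 2 The cost of concise image representations

We consider grayscale images with $n=2^H\times 2^H$ pixels, for $n$ sufficiently large. We write $G(\mathbf C)\in\mathbb R^n$ for the output of a network with weights $\mathbf C$. A *generator* is a deep decoder or one of its convolutional variants, both defined in the next section. Throughout, $c$ and $K$ are small and large positive constants whose values may change from line to line.

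Fix a wavelet basis with finite filters and periodic boundary, for example a Haar, Daubechies, or 9/7 basis. An *$s$-term expansion* is a linear combination of at most $s$ basis elements.

**Theorem 1.** *Let $2\le s\le n$.*

*(a) There is a subspace $E$, spanned by at most $s$ wavelets, such that the following holds for every generator of cost at most $T$. If $T\le c\,n\sqrt s$, then almost every $\mathbf x\in E$ lies outside the range of the generator. Moreover, for any $T$, a standard Gaussian vector $\mathbf x$ in $E$ satisfies, with probability at least $1-Ke^{-cs^{2/3}}$,*

$$
\inf_{\mathbf C}\|G(\mathbf C)-\mathbf x\|_2^2\ \ge\ \|\mathbf x\|_2^2\left(1-K\Big(\frac{T}{n\sqrt s}\Big)^{2/3}\log^2 s\right).
$$

*(b) There is a deep decoder whose range contains every $s$-term expansion, and whose layer with $n_i$ pixels has*

$$
k_i\le K\min\{\sqrt s,\ n/n_i\}
$$

*channels. It has cost at most $Kn\sqrt s$ and at most $Ks\log n$ parameters.*

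The hard images are patches of fine texture: $E$ is spanned by neighboring wavelets at the finest scale. Once the cost is well below $n\sqrt s/\log^3 s$, a generator misses almost all the energy of such a patch.

Requiring the decoder to represent all images gives the following costs.

**Corollary 1.** *The least cost of a deep decoder whose range is $\mathbb R^n$ is $\Theta(n^{3/2})$. The least cost of a deep decoder whose range contains $\{0,\dots,255\}^n$ is $\Theta(n^{3/2}/\log^3 n)$.*

## 3 The deep decoder and its cost

The deep decoder starts from a fixed input $\mathbf B_0\in\mathbb R^{n_0\times k_0}$ and computes

$$
\mathbf B_{i+1}=\mathrm{cn}(\mathrm{relu}(\mathbf U_i\mathbf B_i\mathbf C_i)),\quad i=0,\dots,d-1,\qquad G(\mathbf C)=\mathbf B_d\mathbf C_d .
$$

Here $\mathbf B_i$ consists of $k_i$ square channels with $n_i$ pixels each, $\mathbf C_i\in\mathbb R^{k_i\times k_{i+1}}$, and $k_{d+1}=1$. Channel normalization maps a channel $\mathbf z$ to

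$$
\gamma\,\frac{\mathbf z-\mathrm{mean}(\mathbf z)}{\sqrt{\mathrm{var}(\mathbf z)+\epsilon}}+\beta,
$$

with a fixed $\epsilon>0$ and free parameters $\gamma,\beta$ for each channel. As in the analysis in [HH19], we omit the final sigmoid.

The operator $\mathbf U_{d-1}$ is the identity. The others double the side length by bilinear upsampling, with the kernel given in [Hec19]. Along each axis,

$$
(\mathbf U\mathbf x)_{2j}=\tfrac34x_j+\tfrac14x_{j-1},\qquad(\mathbf U\mathbf x)_{2j+1}=\tfrac34x_j+\tfrac14x_{j+1},
$$

where an index outside the image is replaced by $j$.

The *cost* of the decoder is the number of multiplications in the products $\mathbf B_i\mathbf C_i$,

$$
T=\sum_{i=0}^d n_ik_ik_{i+1}\ \ge n .
$$

The remaining operations add only $O(T)$ work.

Our lower bounds allow any input of any size. Our constructions work with any fixed input that has $n_0\ge4$ pixels and rank $n_0$. An input with independent uniform entries and $k_0\ge n_0$ has this rank almost surely. The constants in the constructions depend on $n_0$ and $k_0$, and those in statements about wavelets depend on the filters.

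### 3.1 Would convolutions help?

They would not, since our lower bounds hold for the more general layers

$$
\mathbf B_{i+1}=\mathrm{cn}\Big(\mathrm{relu}\Big(\sum_{t=1}^{p_i}\mathbf U_{i,t}\mathbf B_i\mathbf C_{i,t}+\mathbf 1\mathbf a_i^T\Big)\Big),\qquad T=\sum_{i=0}^dp_in_ik_ik_{i+1}.
$$

Here the $\mathbf U_{i,t}$ are fixed matrices, $\mathbf a_i$ is a bias, $n_{i+1}\in\{n_i,4n_i\}$, and $p_d=1$. We make two assumptions, with a constant $\rho$ on which $c$ and $K$ may depend:

1. A pixel of $\mathbf B_{i+1}$ reads only pixels of $\mathbf B_i$ within distance $\rho$, in each coordinate, of the pixel that contains it.
2. At most $\rho$ of the tensors $\mathbf B_0,\dots,\mathbf B_d$ have the same resolution.

We call such a network a *generator*. This covers ordinary, transposed, and sub-pixel convolutions. The deep decoder is a generator with $p_i=1$ and $\rho=2$.

## 4 Denoising on a budget

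In this section, we observe $\mathbf y=\mathbf x+\eta$ with $\eta\sim\mathcal N(0,\mathbf I)$, and estimate $\mathbf x$ by an image in the range of a generator.

### 4.1 Fitting noise

We first ask how much noise a generator can absorb, regardless of how it is optimized.

**Theorem 2.** *Each of the following inequalities holds with probability at least $1-Ke^{-cn^{2/3}}$.*

*(a) For every generator of cost at most $T$,*

$$
\inf_{\mathbf C}\|G(\mathbf C)-\eta\|_2^2\ge\|\eta\|_2^2\left(1-K\,\frac{T^{2/3}\log^2n}{n}\right).
$$

*(b) For every $T\ge Kn$, there is a deep decoder of cost at most $T$ with*

$$
\inf_{\mathbf C}\|G(\mathbf C)-\eta\|_2^2\le\|\eta\|_2^2\left(1-c\min\Big\{1,\frac{T^{2/3}\log^2n}{n}\Big\}\right).
$$

Part (a) applies where parameter counts say nothing. A common design halves the number of channels at each upsampling step [RMC16], so that $k_i=k\sqrt{n/n_i}$. Fix $n_0$ and $k$ with $k^2\ge2n_0$. This decoder has at least $n$ parameters, but its cost is $O(n\log n)$. It therefore fits only a fraction $O(n^{-1/3}\log^{8/3}n)$ of the noise, without early stopping.

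### 4.2 Images of bounded variation

The same limitation prevents a cheap decoder from fitting edges. Let $\mathrm{TV}(\mathbf x)$ be the sum of $|x_u-x_v|$ over horizontally or vertically adjacent pixels, and let

$$
\mathcal X=\{\mathbf x\in[0,1]^n:\ \mathrm{TV}(\mathbf x)\le\sqrt n\}.
$$

Haar thresholding takes linear time and attains mean squared error $n^{-1/2}$ on $\mathcal X$, up to logarithmic factors [HR16]. This is the minimax rate for total variation balls of this radius [SWT16].

**Theorem 3.** *Let $Kn\le T\le c\,n^{5/4}/\log^3n$.*

*(a) For every generator of cost at most $T$, there is an $\mathbf x\in\mathcal X$ with*

$$
\inf_{\mathbf C}\tfrac1n\|G(\mathbf C)-\mathbf x\|_2^2\ge c\,T^{-2/5}\log^{-6/5}n .
$$

*(b) There is a deep decoder of cost at most $T$ with the following property. For every $\mathbf x\in\mathcal X$, with probability at least $1-2e^{-cT^{2/5}}$, every $\hat{\mathbf C}$ that minimizes $\|G(\mathbf C)-\mathbf y\|_2^2$ up to an additive error of one satisfies*

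$$
\tfrac1n\|G(\hat{\mathbf C})-\mathbf x\|_2^2\le K\,T^{-2/5}.
$$

Thus, up to logarithmic factors, the best rate at linear cost is $n^{-2/5}$, and matching wavelet thresholding takes $n^{1/4}$ multiplications per pixel in a single forward pass. Part (a) concerns the range of the generator, so no optimizer or regularizer can avoid it.

## 5 Related work

The theory of untrained networks has mostly measured size by the number of parameters. The noise bound in [HH19] concerns one layer, and later surveys state it in that form [Sca+22; Arr+26]. Recovery guarantees in terms of the parameter count appear in [Hec19; JH19]. Heckel and Soltanolkotabi [HS20] analyze over-parameterized two-layer generators, which denoise through early stopping.

The closest representation result is by Heckel [Hec19], who represents one-dimensional piecewise linear signals with $s$ pieces using $O(s)$ non-zero weights. That construction has one full-resolution channel per piece, so its cost is at least of order $ns$.

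Multiplications per pixel are a standard measure for codecs that fit a network to a single image or video. Some of these store the signal in the weights [Dup+21; Che+21], and Zhang et al. [Zha+21] insert bilinear upsampling to lower the cost. Kim et al. [Kim+24] observe that the decoding cost of such video models grows with the bit rate, and instead use learned latent grids at several resolutions, following [Lad+23]. Theorem 1 shows that for the generators of Section 3, no choice of widths removes the growth of cost with capacity. We are not aware of earlier lower bounds of this kind.

Our proofs use several known tools. Counting sign patterns layer by layer, and extracting bits from a real weight, are due to Bartlett et al. [BMM98; Bar+19]. Table lookups with width of order $\sqrt s$ and related encodings are standard in memorization and approximation [YSJ19; VYS22; Sie23; YY26]. In those works each input is processed separately, whereas our cost depends on sharing work between pixels. Gating with four ReLUs appears in [Bub+20]. Widths that grow and then shrink geometrically are familiar from tensor trains [Lat05; Ose11]. The new ingredients are the cut in Section 6.1, the routing scheme in Section 6.2, and their combination with bilinear upsampling.

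## 6 Discussion on what makes a decoder expensive

In this section, we describe the bottleneck behind the lower bounds and the construction that meets it. We then consider other ways of evaluating a layer.

### 6.1 A cheap decoder has few degrees of freedom in every window

Let $\kappa=T/n$, and consider a square window $Q$ of $A$ pixels. Cut the network at a layer in which one pixel covers $b$ output pixels.

The layers after the cut have at most $\kappa b$ weights, since each is used at least $n/b$ times. The layers before the cut may have many more. However, apart from the normalization statistics, they reach the window only through about $A/b$ pixels. The weight matrix at the cut has at most $\kappa b$ entries, so one of its two sides has at most $\sqrt{\kappa b}$ channels. The window is thus determined by about

$$
\kappa b+\frac Ab\sqrt{\kappa b}
$$

numbers. For $b=(A^2/\kappa)^{1/3}$, both terms equal $(\kappa A)^{2/3}$.

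To state this formally, let $\mathcal R_Q\subseteq\mathbb R^Q$ be the range of the generator restricted to $Q$. We say that a set has *at most $W$ degrees of freedom* if it is covered by the images of finitely many polynomial maps in at most $W$ real variables. Given thresholds $t_1,\dots,t_J$, the *pattern* of $\mathbf f\in\mathbb R^Q$ is the array $(\mathbb 1[f_u>t_j])_{u,j}$.

**Proposition 1.** *Consider a generator of cost at most $\kappa n$ and a square window $Q$ of $A\ge4$ pixels. Then $\mathcal R_Q$ has at most $K(\kappa A)^{2/3}$ degrees of freedom. For any $J\le3A$ thresholds, its elements have at most $\exp(K(\kappa A)^{2/3}\log^2A)$ patterns.*

The proof also applies to the union of the ranges of all deep decoders of cost at most $\kappa n$, provided that one input is fixed in advance for each input shape. Hence the lower bounds in Theorems 1–3 persist if the depth and widths of the deep decoder are tuned to the image.

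### 6.2 Tapered decoders

To meet the bound, consider an image with $s$ non-zero pixels. List them in the order of a depth-first traversal of the quadtree, and split the list into groups of $\sqrt s$ items. A dyadic block of $\sqrt s$ pixels needs at most two consecutive groups. One weight matrix with $O(s)$ entries delivers these groups to all $n/\sqrt s$ blocks, at cost $O(n\sqrt s)$.

The items must then reach their pixels while the number of channels shrinks. We keep item $t$ in slot $t$ modulo the current number of slots. At each upsampling step, a pixel erases the items outside its block and adds up its slots in groups of four. The surviving items are consecutive in the list, so they never collide. Running this scheme at every scale, alongside the inverse wavelet transform, gives Theorem 1(b).

### 6.3 Other ways of evaluating a layer

**Pruning:** After fitting, some weights may be zero. Define the *pruned cost* as $\sum_in_i\|\mathbf C_i\|_0$, where $\|\cdot\|_0$ counts non-zero entries. Pruning helps substantially, but it does not give the linear cost of wavelets.

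**Proposition 2.** *Let $2\le s\le n$. There is a deep decoder that generates every $s$-term expansion with pruned cost at most $Kn\log s$. Conversely, for every deep decoder and almost every $\mathbf x$ in the subspace $E$ of Theorem 1, all weights with $G(\mathbf C)=\mathbf x$ have pruned cost at least $c\,n\log s$.*

**Fast matrix multiplication:** Let $\mathrm{rk}(a,b,e)$ be the tensor rank of multiplying a real $a\times b$ matrix by a $b\times e$ matrix. Define the *bilinear cost* as $\sum_i\mathrm{rk}(n_i,k_i,k_{i+1})$.

**Proposition 3.** *The least bilinear cost of a deep decoder with range $\mathbb R^n$ is $n^{\omega/2+o(1)}$. In particular, it is $n^{1+o(1)}$ if and only if $\omega=2$.*

### 6.4 Scope

Our lower bounds concern layer-by-layer evaluation, and are not lower bounds for arbitrary programs. They do not cover skip connections or learned latent grids at fine resolutions. Our constructions have large constants and use exact arithmetic. They establish scaling laws, but do not show that gradient descent finds the weights, or predict performance at a particular image size.

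# Appendix

## A Proof of Proposition 1

Write $\mathbf B_{d+1}=G(\mathbf C)$ and $b_i=n/n_i$, with $b_{d+1}=1$. Let $Q_{d+1}=Q_d=Q$. For $i<d$, let $Q_i$ be the smallest rectangle of pixels of $\mathbf B_i$ that contains all pixels read by $Q_{i+1}$.

The longer side $\ell_i$ of $Q_i$ satisfies $\ell_i\le\ell_{i+1}\sqrt{n_i/n_{i+1}}+2\rho+1$. Since at most $\rho$ tensors share a resolution, summing a geometric series gives $\ell_i\le\sqrt{A/b_i}+2\rho(2\rho+1)$. Hence

$$
|Q_i|\le K(A/b_i+1).\tag{1}
$$

The following lemma describes a cut at $\mathbf B_j$.

**Lemma 1.** *For $0\le j\le d+1$, let $L=d-j+2$, $k=\max_{i\ge j}k_i$, and*

$$
W_j=\mathbb 1[j\ge1]\,|Q_j|k_j+4\sum_{i=j}^dp_ik_ik_{i+1}.
$$

*Then $\mathcal R_Q$ has at most $W_j$ degrees of freedom. For any $J\le3A$ thresholds, it has at most $\exp(KW_jL\log(AkL))$ patterns.*

If $\kappa>\sqrt A$, the proposition is trivial, because $(\kappa A)^{2/3}>A$ and there are at most $(J+1)^A$ patterns. So assume $1\le\kappa\le\sqrt A$, and set $b=(A^2/\kappa)^{1/3}\in[1,A]$.

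Let $i$ be the smallest index with $b_i\le b$. Resolutions are non-decreasing, so

$$
\sum_{l\ge i}p_lk_lk_{l+1}\le \kappa n/n_i\le\kappa b=(\kappa A)^{2/3}\le A.\tag{2}
$$

If $i=0$, take $j=0$. Otherwise $b_i>b/4$ and $b_{i+1}>b/16$, and we take $j\in\{i,i+1\}$ with $k_j=\min\{k_i,k_{i+1}\}$. In that case (2) gives $k_j\le\sqrt{\kappa b}$, and (1) gives

$$
|Q_j|k_j\le K\frac Ab\sqrt{\kappa b}=K(\kappa A)^{2/3}.
$$

In both cases $W_j\le K(\kappa A)^{2/3}$. Moreover, $k\le A$ by (2), and $L\le K\log A$ because $b_j\le A$. Lemma 1 now proves the proposition.

For deep decoders with one fixed input per shape, the network after the cut is specified by at most $K\log A$ widths, each at most $A$, and by whether $j=0$. There are at most $\exp(K\log^2A)$ such networks. The same bounds therefore hold for the union of all their ranges. ∎

### A.1 Proof of Lemma 1

For any given weights, normalization acts on each channel as $z\mapsto\gamma'z+\beta'$. We treat $\gamma'$ and $\beta'$ as free variables, which can only enlarge the range. We also treat as free the weights and biases of layers $j,\dots,d$ and, if $j\ge1$, the entries of $\mathbf B_j$ on $Q_j$. These are at most $W_j$ variables, and they determine the output on $Q$.

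Once the on/off states of the ReLUs are fixed, every pre-activation and every output pixel is a polynomial of degree at most $2L$ in these variables. This proves the first claim.

For the second, we use Warren's bound in the form of [Bar+19, Lem. 17]. If $q_1,\dots,q_m$ are polynomials of degree at most $D$ in $W\le m$ variables, then $(\mathbb 1[q_1>0],\dots,\mathbb 1[q_m>0])$ takes at most $2(2emD/W)^W$ values. Repeating each polynomial $W$ times gives the bound $2(2emD)^W$ for every $m\ge1$.

Given the states in the earlier layers, the states in the next layer are the signs of at most $KAk$ fixed polynomials. Given all states, the pattern consists of the signs of at most $3A^2$ fixed polynomials. Multiplying over these at most $L$ stages gives at most $(KA^2kL)^{W_jL}$ patterns. ∎

## B Proof of Theorem 1

We first specify the wavelet basis. Its synthesis filters $\phi,\psi_1,\psi_2,\psi_3$ are supported in $[-R,R]^2\cap\mathbb Z^2$ for an integer $R$. The image is $\mathbf x=a_H$, where

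$$
a_{l+1}(u)=\sum_{v\in\mathbb Z^2}\Big(\phi(u-2v)a_l(v)+\sum_{\nu=1}^3\psi_\nu(u-2v)\theta_{l,\nu}(v)\Big),\tag{3}
$$

and $a_l,\theta_{l,\nu}$ are $2^l$-periodic in both coordinates. The coefficients are $a_0$ and the $\theta_{l,\nu}$, and the map from coefficients to images is a bijection.

### B.1 The lower bound

Let $m=\min\{\lfloor\sqrt s\rfloor,\sqrt n/2\}$. Let $E$ be spanned by the wavelets belonging to $\theta_{H-1,1}(v)$, for $v$ in an $m\times m$ square. Then $s/4\le\dim E\le s$.

If $2m+2R+2\le\sqrt n$, place the square so that all images in $E$ are supported in a window $Q$ of side $2m+2R+2$. Otherwise let $Q$ be the whole image. In both cases $s/4\le A\le Ks$.

A set with at most $W$ degrees of freedom has Hausdorff dimension at most $W$, because polynomial maps are locally Lipschitz. If $W<\dim E$, it therefore meets $E$ in a null set. By Proposition 1, this applies to $\mathcal R_Q$ whenever $K(\kappa s)^{2/3}<s/4$, which holds for $\kappa=T/n\le c\sqrt s$. This proves the first claim.

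For the second claim we use the following lemma.

**Lemma 2.** *Let $\mathcal R\subseteq\mathbb R^A$ be closed under scalar multiplication. Suppose it has at most $e^\Gamma$ patterns, $\Gamma\ge1$, for the thresholds $j/A$, $j=-A,\dots,A$. Let $\mathbf g$ be a standard Gaussian vector in a subspace of $\mathbb R^A$, and let*

$$
Z=\sup\{\langle\mathbf g,\mathbf f\rangle:\mathbf f\in\mathcal R,\ \|\mathbf f\|_2\le1\}.
$$

*Then $\inf_{\mathbf f\in\mathcal R}\|\mathbf f-\mathbf g\|_2^2\ge\|\mathbf g\|_2^2-Z^2$, and $Z^2\le20\Gamma$ with probability at least $1-2e^{-\Gamma}$.*

*Proof.* The first claim follows from $\|\mathbf f-\mathbf g\|_2^2\ge\|\mathbf g\|_2^2-2Z\|\mathbf f\|_2+\|\mathbf f\|_2^2$.

Two vectors in the unit ball with the same pattern differ by at most $1/A$ in each coordinate, and thus by at most $A^{-1/2}$ in norm. Choosing one representative per pattern in the unit ball of $\mathcal R$ gives

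$$
Z\le\max_{\text{representatives }\mathbf f}\langle\mathbf g,\mathbf f\rangle+\|\mathbf g\|_2/\sqrt A .
$$

By a union bound, the maximum exceeds $2\sqrt\Gamma$ with probability at most $e^{-\Gamma}$. By Gaussian concentration, $\|\mathbf g\|_2$ exceeds $\sqrt A+\sqrt{2\Gamma}$ with probability at most $e^{-\Gamma}$. Outside these events, $Z\le(3+\sqrt2)\sqrt\Gamma$. ∎

The set $\mathcal R_Q$ is closed under scalar multiplication because the output layer is linear. By Proposition 1, Lemma 2 applies with $\Gamma=K(\kappa s)^{2/3}\log^2s$. Also, $\|\mathbf x\|_2^2\ge\frac12\dim E$ with probability at least $1-e^{-\dim E/16}$. On both events, $Z^2/\|\mathbf x\|_2^2\le K(\kappa/\sqrt s)^{2/3}\log^2s$. Since the error on the whole image is at least the error on $Q$, part (a) follows.

### B.2 The construction

We describe all constructions in an auxiliary model. *Level $l$* is the grid of $2^l\times2^l$ pixels. We number its pixels $0,\dots,4^l-1$ so that the four children of pixel $v$ on the next level are $4v+\delta$, for $\delta\in\{0,1,2,3\}$.

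A *tree network* with widths $r_0,\dots,r_H$ assigns a state $\mathbf z_l(v)\in\mathbb R^{r_l}$ to each pixel. The state on level zero is arbitrary, and

$$
\mathbf z_{l+1}(4v+\delta)=\mathrm{relu}(\mathbf V_{l,\delta}\,\mathbf z_l(v)+\mathbf v_{l,\delta}).
$$

We call the coordinates of $\mathbf z_l$ *units*. A function on level $l$ is *available* if it is an affine function of $\mathbf z_l$.

Tree networks can be run side by side, which adds their widths. An available function $f$ can be copied to the children with the two units $\mathrm{relu}(\pm f)$. One unit per level suffices to hold the index $v$, and we always include it.

**Lemma 3.** *Fix an input with $n_0=4^{h_0}\ge4$ pixels and rank $n_0$, and fix widths $r_0,\dots,r_H$ with $H>h_0$. There is a deep decoder with $d=H-h_0+1$, $k_i\le K(r_{h_0+i}+1)$ for $i<d$, and $k_d=2$, that generates every function available on level $H$ in any tree network with at most these widths. Its cost and its number of parameters satisfy*

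$$
T\le K\sum_l4^l(r_l+1)^2,\qquad N\le K\sum_l(r_l+1)^2 .
$$

*For $l=h_0+i<H$, the weights can be chosen with $\|\mathbf C_i\|_0\le K(\sum_\delta\|\mathbf V_{l,\delta}\|_0+r_{l+1}+1)$.*

The next lemma is the routing scheme of Section 6.2. A function on level $h$ has *$s$ pieces* if $\{0,\dots,4^h-1\}$ can be partitioned into $s$ non-empty intervals on which it is constant.

**Lemma 4.** *Let $f$ be a function on level $h$ with at most $s$ pieces. Let $1\le e\le h$, $b=4^e$, and $l_0=h-e$. Then $f$ is available in a tree network that has, besides the index, no units on levels $l<l_0$, at most $K(s/b+1)$ units on level $l_0$, and at most $K4^{h-l}$ units on each level $l_0<l\le h$. If $s\le3b$, then $\|\mathbf V_{l,\delta}\|_0\le K4^{h-l}$ for $l_0-1\le l<h$.*

We now prove part (b). In this paragraph and the next, we identify pixels with their two coordinates. Let $O=\{-R-1,\dots,R+1\}^2$. For each $1\le h<H$, each $\nu$, and each $o\in O$, the function $v\mapsto\theta_{h,\nu}(v+o)$ has at most $s$ non-zero values. It therefore has at most $\min\{2s+1,4^h\}$ pieces. Make it available on level $h$ by Lemma 4, with $e=\min\{h,e^*\}$ and $e^*=\lceil\log_4\sqrt s\rceil$. All these networks share the index unit. On level zero, the coefficients are constants.

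Next, we keep $a_l(v+o)$, for $o\in O$, available on level $l$. Consider a child $2v+\delta$, where $\delta\in\{0,1\}^2$. By (3), the value $a_{l+1}(2v+\delta+o)$ involves only positions $v+o'$ with $\|\delta+o-2o'\|_\infty\le R$, which forces $o'\in O$. Its coefficients depend only on $\delta$, $o$, and $o'$. Storing positive and negative parts thus takes $2|O|$ units per level, and makes $\mathbf x=a_H$ available.

The networks that end on level $h$ have at most $K4^{h-l}$ units on level $l$ if $h-e^*\le l\le h$, and none otherwise. This includes their first level, since $\min\{2s+1,4^h\}/b\le3b$. Summing over $h$ gives $r_l\le K\min\{\sqrt s,4^{H-l}\}$. Lemma 3 yields the stated widths, at most $Ks\log n$ parameters, and

$$
T\le K\sum_l4^l\min\{s,16^{H-l}\}\le Kn\sqrt s .\qquad∎
$$

### B.3 Proof of Lemma 3

Bilinear upsampling mixes the state of a pixel with those of its neighbors. We avoid this by storing neighbors in different channels.

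**Types.** Along one axis, give the first index the type $\mathsf L$, the last index the type $\mathsf R$, and every other index $j$ the type $j\bmod4$. The type $\tau(v)$ of a pixel is the pair of types of its coordinates, so there are 36 types. The coarse pixels that contribute to a given fine pixel have distinct types.

For a fine pixel $w$, let $\pi(w)\in\mathbb R^{36}$ collect the values at $w$ of the upsampled indicators $\mathbb 1[\tau=t]$. We claim that, on a given level, $\pi(w)$ determines the type of the parent of $w$, which child $w$ is, and the type of $w$.

The vector $\pi(w)$ is the tensor product of two probability vectors, one per axis, and it determines both. So consider one axis, a fine index $2j+\delta$ with $\delta\in\{0,1\}$, and the index $j'$ that enters with weight $1/4$. The vector $\frac34\mathbf e_{\tau(j)}+\frac14\mathbf e_{\tau(j')}$ determines $\tau(j)$ and $\tau(j')$. These determine $\delta$:

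- If $\tau(j)=\mathsf L$, then $\delta=0$ exactly when $\tau(j')=\mathsf L$.
- If $\tau(j)=\mathsf R$, then $\delta=1$ exactly when $\tau(j')=\mathsf R$.
- Otherwise, $\delta=0$ exactly when $\tau(j')$ is $\mathsf L$ or $\tau(j)-1\bmod 4$.

Finally, $\tau(j)$ and $\delta$ determine the type of $2j+\delta$. This proves the claim. It also shows that $\pi$ takes its values in a set $\Pi$ of size at most $36^2$.

**Invariant.** We choose $\gamma$ and $\beta$ so that each normalization acts as the identity on its channel. We maintain that, for $l=h_0+i$, the column span of $\mathbf B_i$ contains

$$
\mathbb 1[\tau=t]\quad\text{and}\quad\mathbb 1[\tau=t]\,z_{l,j}
$$

for all types $t$ and units $j$, each as a combination of at most $K$ columns. For $i=0$, this holds because $\mathbf B_0$ has rank $n_0$.

**Induction step.** The pre-activations $\mathbf U_i\mathbf B_i\mathbf C_i$ can be any linear combinations of the upsampled versions of these functions. Those are the $\pi_t$, which sum to one, and functions that we call $y_{t,j}$. If $w$ has a parent $v$ of type $t$, then $y_{t,j}(w)=\pi_t(w)z_{l,j}(v)$ and $\pi_t(w)>0$.

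Fix $\mu\in\Pi$ and a unit $j$ on level $l+1$. By the claim, some linear combination $g$ of the $\pi_t$ and $y_{t,j'}$ equals the pre-activation of this unit at all pixels with $\pi(w)=\mu$. Choose a linear functional $\lambda$ whose values on $\Pi$ are at least one apart. Set $u=\lambda(\pi)-\lambda(\mu)$, and choose $\Lambda>2\max_w|g(w)|$. Then

$$
\mathrm{relu}(g)\,\mathbb 1[\pi=\mu]=\mathrm{relu}(g+\Lambda u)-\mathrm{relu}(\Lambda u)-\mathrm{relu}\big(g+\Lambda(u-\tfrac12)\big)+\mathrm{relu}\big(\Lambda(u-\tfrac12)\big),
$$

as one checks in the three cases $u=0$, $u\ge1$, and $u\le-1$.

Four channels thus give $\mathbb 1[\pi=\mu]z_{l+1,j}$, and the choice $g=1$ gives $\mathbb 1[\pi=\mu]$. Summing over the $\mu$ that belong to each fine type restores the invariant, with at most $4\cdot36^2(r_{l+1}+1)$ channels. Each non-zero entry of $\mathbf V_{l,\delta}$ and each new channel accounts for at most $K$ non-zero entries of $\mathbf C_i$.

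**Output.** A function $\mathbf x$ available on level $H$ lies in the column span of $\mathbf B_{d-1}$. The last layer, which does not upsample, computes $\mathrm{relu}(\pm\mathbf x)$, and $\mathbf C_d=(1,-1)^T$. Unused channels receive zero weights. The bounds on $T$ and $N$ follow from $2k_ik_{i+1}\le k_i^2+k_{i+1}^2$. ∎

### B.4 Proof of Lemma 4

Number the pieces $t=0,1,\dots$ from left to right. Let piece $t$ be the interval $[\alpha_t,\alpha_t']$ with value $y_t$, and call $(y_t,\alpha_t,\alpha_t')$ its *record*. With $m=4^{h-l}$, a pixel $v$ on level $l$ covers the *block* $[mv,mv+m-1]$. At most $m$ pieces meet this block, and they are consecutive.

For $l_0\le l\le h$, we maintain $2m$ *slots*, each a triple of available functions, such that at every pixel $v$:

1. Slot $\sigma$ holds either $(0,0,0)$ or the record of a piece $t\equiv\sigma\pmod{2m}$.
2. Every piece that meets the block of $v$ has its record in a slot.

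**Level $l_0$.** Let $t(v)$ be the first piece that meets the block of $v$, and let $q(v)=\lfloor t(v)/b\rfloor$. All pieces that meet the block have numbers in $[q(v)b,(q(v)+2)b)$. Fill the $2b$ slots with the records of the pieces in this range, and with zeros where no piece exists.

The slots are functions of $q(v)$, which is non-decreasing and takes at most $s/b+1$ values. They are therefore affine in at most $s/b$ steps of the form

$$
\mathbb 1[v\ge v']=\mathrm{relu}(v-v'+1)-\mathrm{relu}(v-v').
$$

These units can be computed from the index of the parent. If $l_0=0$, the slots are constants.

**From level $l$ to level $l+1$.** For each $\delta$, the endpoints $\xi\le\xi'$ of the block of the child $4v+\delta$ are affine in $v$. An interval $[\alpha,\alpha']$ meets this block exactly when

$$
\chi=\mathbb 1[\xi'-\alpha+1\ge1]-\mathbb 1[\xi-\alpha'\ge1]
$$

equals one. Otherwise $\chi=0$. For an integer $u$ and $\Lambda\ge2|g|$, we have

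$$
g\,\mathbb 1[u\ge1]=\mathrm{relu}\big(g+\Lambda(u-\tfrac12)\big)-\mathrm{relu}\big(\Lambda(u-\tfrac12)\big).
$$

Thus, with $\Lambda$ large enough for all pixels, we can multiply every slot by its own $\chi$ using $24m$ units in total. Zero slots remain zero, and exactly the records of the pieces that meet the child's block survive.

Define $m/2$ new slots by adding the old slots that are congruent modulo $m/2$. The surviving pieces are consecutive, and there are at most $m/4$ of them. Hence no two records are added together, and both properties hold on level $l+1$.

On level $h$ exactly one record survives, so $f$ is the sum of the first entries of the two slots.

Finally, on every level after $l_0$, a slot entry is a combination of at most 16 units. If $s\le3b$, level $l_0$ has at most $K$ units in total. In that case every unit has at most $K$ non-zero incoming weights, which proves the last claim. ∎

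## C Proof of Theorem 2 and Corollary 1

For Theorem 2(a), apply Proposition 1 to the whole image, and Lemma 2 with $\Gamma=KT^{2/3}\log^2n\ge n^{2/3}$. The claim follows because $\|\eta\|_2^2\ge n/2$ with probability at least $1-e^{-n/16}$.

For part (b), we pack of order $\log^2n$ bits into each number that crosses the bottleneck.

**Lemma 5.** *Let $h$ be sufficiently large and $M=4^h$. There are widths $r_0,\dots,r_h$ with*

$$
\sum_l4^l(r_l+1)^2\le KM^{3/2}/h^3
$$

*such that every $\{0,1\}$-valued function on level $h$ is available in a tree network with these widths.*

Let $M=4^h$ be the largest power of four not exceeding $\min\{n,c_1T^{2/3}\log^2n\}$, where $c_1$ is a small constant. For large $n$ we have $M\ge n^{2/3}$, so $h\ge2H/3$ and $M^{3/2}/h^3\le Kc_1^{3/2}T$.

Copy the function from Lemma 5 down to level $H$, and apply Lemma 3. This gives a decoder of cost at most $K(c_1^{3/2}T+n)$, which is at most $T$ when $c_1$ is small and $T/n$ is large. Its range contains all multiples of all $\pm1$ images that are constant on the $M$ blocks of level $h$.

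Let $g_1,\dots,g_M$ be the sums of $\eta$ over these blocks, normalized to be standard Gaussian. Let $\mathbf f$ be the unit vector that equals $\mathrm{sign}(g_j)/\sqrt n$ on block $j$. Then $\langle\eta,\mathbf f\rangle=M^{-1/2}\sum_j|g_j|$. This is a 1-Lipschitz function of the $g_j$ with mean $\sqrt{2M/\pi}$, so it is at least $\sqrt M/2$ with probability at least $1-e^{-cM}$.

The image $\langle\eta,\mathbf f\rangle\mathbf f$ then has squared distance at most $\|\eta\|_2^2-M/4$ from $\eta$. Since $\|\eta\|_2^2\le2n$ with probability at least $1-e^{-cn}$, part (b) follows.

The first claim of Corollary 1 is Theorem 1 with $s=n$. For the second, a range that contains $\{0,1\}^n$ has $2^n$ patterns for the threshold $1/2$. Proposition 1 then gives $n\le KT^{2/3}\log^2n$, which is the lower bound. For the upper bound, run eight copies of Lemma 5 with $h=H$, one per bit, and apply Lemma 3. ∎

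### C.1 Proof of Lemma 5

Let $p$ be the power of two in $(h/16,h/8]$. Split the $M$ bits, in order, into *words* of $p^2$ bits. View each word as an integer with $p$ digits in base $D=2^p$. There are $4^{h'}$ words, where $h'=h-\log_2p$, and a pixel on level $l\le h'$ covers $4^{h'-l}$ of them.

Set $l_0=\lfloor h'/2\rfloor$ and $l_1=\lceil3h/4\rceil$. For large $h$, we have $l_0<l_1$ and $l_1+p\le h'$. The network has four phases. The widths below exclude the index unit.

**Addressing, $l\le l_0$.** The state is the standard basis vector $\mathbf z_l(v)=\mathbf e_v$, so $r_l=4^l$. Every function on level $l_0$ is then available, including the words that a pixel covers.

**Distributing words, $l_0<l\le l_1$.** Each child copies its quarter of the parent's words. Words are non-negative, so $r_l=4^{h'-l}$ suffices.

**Unpacking, $l_1<l\le l_1+p$.** On level $l_1+j$, we keep available the first $jp$ bits of each covered word, and the integer $y\in[0,D^{p-j})$ formed by its remaining digits. For each word in its quarter, a child copies these quantities and computes

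$$
\mathrm{relu}(y-aD^{p-j-1}+1),\qquad\mathrm{relu}(y-aD^{p-j-1}),\qquad a=1,\dots,D-1 .
$$

The differences of these units indicate whether the leading digit of $y$ is at least $a$. Every function of that digit is therefore available, and hence so are its $p$ bits and the new remainder. This takes at most $p^2+1+2D\le4Dp^2$ units per word, so $r_l\le4D\,4^{h-l}$.

**Distributing bits, $l_1+p<l\le h$.** Each child copies its quarter of the bits, so $r_l=4^{h-l}$.

The first two phases contribute at most

$$
K\sum_{l\le l_0}64^l+K\sum_{l>l_0}16^{h'}4^{-l}\le K8^{h'}=KM^{3/2}/p^3
$$

to the sum. Since $D^2\le M^{1/8}$, the last two phases contribute at most $KD^2M^24^{-l_1}\le KM^{11/8}$. Both bounds are at most $KM^{3/2}/h^3$. ∎

## D Proof of Theorem 3

### D.1 The lower bound

Let $m=\lceil K_0(T\log^3n)^{1/5}\rceil$ for a large constant $K_0$, and let $S=m^2$. The upper bound on $T$, with $c$ small depending on $K_0$, ensures that $S\le\sqrt n/4$. Set $\lambda=\lfloor\sqrt n/(4S)\rfloor\ge1$.

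Let $Q$ be a window made of $m\times m$ square cells of side $\lambda$. Its area $A=S\lambda^2$ lies between $n/(64S)$ and $n/(16S)$. Color each cell zero or one, independently and uniformly, and set the rest of the image to zero. The resulting image $\mathbf x$ has $\mathrm{TV}(\mathbf x)\le4\lambda S\le\sqrt n$, so $\mathbf x\in\mathcal X$.

By Proposition 1, the logarithm of the number of patterns of $\mathcal R_Q$ for the threshold $1/2$ is at most

$$
K(T/S)^{2/3}\log^2n\le KK_0^{-10/3}S\le S/16 .
$$

Fix a pattern. The number of pixels at which it disagrees with $\mathbf x$ is a sum of $S$ independent variables in $[0,\lambda^2]$, and has mean $A/2$. By Hoeffding's inequality, it is at most $A/4$ with probability at most $e^{-S/8}$.

By a union bound, some $\mathbf x$ disagrees with every pattern at more than $A/4$ pixels. Each such pixel contributes at least $1/4$ to the squared error. For all $\mathbf C$, we conclude that

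$$
\tfrac1n\|G(\mathbf C)-\mathbf x\|_2^2\ge\frac{A}{16n}\ge\frac1{1024\,S}\ge c\,T^{-2/5}\log^{-6/5}n .\qquad∎
$$

### D.2 The upper bound

Let $s=2^h$ be the largest power of two not exceeding $c_1T^{2/5}$, where $c_1$ is a small constant. Then $s\le\sqrt n$.

**Approximation.** Let $\bar{\mathbf x}$ be the image obtained by averaging $\mathbf x\in\mathcal X$ over the blocks of level $h$, which have side $\lambda=\sqrt n/s$. Within a block,

$$
\sum_u|x_u-\bar x_u|\le\lambda^{-2}\sum_{u,v}|x_u-x_v| .
$$

Join $u$ to $v$ by a horizontal segment followed by a vertical one. Each edge lies on at most $\lambda^3$ of these paths. Since $|x_u-\bar x_u|\le1$, it follows that

$$
\|\mathbf x-\bar{\mathbf x}\|_2^2\le\|\mathbf x-\bar{\mathbf x}\|_1\le\lambda\,\mathrm{TV}(\mathbf x)\le n/s .
$$

We now use a theorem of Cohen et al. [Coh+99], in the discrete form given in [NW13]: apart from the coefficient of the constant function, the $j$-th largest orthonormal Haar coefficient of an image has magnitude at most $K\,\mathrm{TV}(\mathbf x)/j$.

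The non-zero Haar coefficients of $\bar{\mathbf x}$ are among those of $\mathbf x$. Keeping the mean and the $s$ largest other coefficients of $\bar{\mathbf x}$ therefore gives an image $\mathbf x_0$ with

$$
\|\mathbf x-\mathbf x_0\|_2^2\le n/s+\sum_{j>s}Kn/j^2\le Kn/s .
$$

**The decoder.** In our numbering of the pixels, a Haar function is constant on four consecutive intervals and zero elsewhere. So $\mathbf x_0$, viewed as a function on level $h$, has at most $5s+1$ pieces.

Apply Lemma 4 with $e=\lceil\log_4\sqrt s\rceil$, copy the result down to level $H$, and apply Lemma 3. The resulting architecture does not depend on $\mathbf x$, and its range contains $\mathbf x_0$. It has at most $K(s+\log n)\le Ks$ parameters. Its cost is at most $K(s^{5/2}+n)$, which is at most $T$ when $c_1$ is small and $T/n$ is large.

**Estimation.** Differences of two images in the range lie in the range $\mathcal R$ of the decoder with doubled hidden widths. By Lemma 1 with $j=0$, Lemma 2 applies to $\mathcal R$ and $\eta$ with $\Gamma=Ks\log^2n$. Thus $Z^2\le Ks\log^2n$ with probability at least $1-2e^{-s}$.

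Let $\hat{\mathbf x}=G(\hat{\mathbf C})$. Expanding $\|\hat{\mathbf x}-\mathbf y\|_2^2\le\|\mathbf x_0-\mathbf y\|_2^2+1$ and using $\langle\eta,\hat{\mathbf x}-\mathbf x_0\rangle\le Z\|\hat{\mathbf x}-\mathbf x_0\|_2$ gives

$$
\|\hat{\mathbf x}-\mathbf x\|_2^2\le\|\mathbf x_0-\mathbf x\|_2^2+2Z\big(\|\hat{\mathbf x}-\mathbf x\|_2+\|\mathbf x_0-\mathbf x\|_2\big)+1 .
$$

Hence $\|\hat{\mathbf x}-\mathbf x\|_2^2\le K(n/s+s\log^2n)$. Finally, $s^2\le T^{4/5}\le n/\log^2n$, so the right-hand side is at most $Kn/s\le KnT^{-2/5}$. ∎

## E Proofs of Propositions 2 and 3

### E.1 Proof of Proposition 2

For the upper bound, repeat the construction in Section B.2 with $e^*=\lceil\log_4s\rceil$. Each function now has at most $3b$ pieces. By the sparsity statements in Lemmas 3 and 4, the networks that end on level $h$ contribute at most $K4^h$ to the pruned cost on each of at most $e^*+1$ levels. The index, the recursion (3), and the output contribute at most $Kn$. Summing over $h$ gives $Kn\log s$.

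For the lower bound, we may assume that $s$ is large, because every non-zero output has pruned cost at least $n$. Take $E$ and $Q$ from Section B.1, and fix the positions of the non-zero weights. If the resulting range on $Q$ has fewer than $\dim E$ degrees of freedom, it meets $E$ in a null set. There are finitely many choices of positions, so we may discard all such choices.

Consider a remaining choice. We may assume that its pruned cost is at most $n\log s$. Cut at an index $i$ with $b_i\le\sqrt s$, as in Lemma 1. Layers $i,\dots,d$ have at most $\sqrt s\log s$ non-zero weights. Only channels with a non-zero outgoing weight matter. Thus there are at most $2\sqrt s\log s$ relevant normalization variables, and at most $\|\mathbf C_i\|_0$ relevant channels in $\mathbf B_i$. By (1),

$$
s/4\le\dim E\le3\sqrt s\log s+\mathbb 1[i\ge1]\,K\frac s{b_i}\|\mathbf C_i\|_0 .
$$

For large $s$, this is impossible when $i=0$. Hence $b_0>\sqrt s$, and every power of four up to $\sqrt s$ occurs as some $b_i$. For each of these at least $c\log s$ indices, the inequality gives $\|\mathbf C_i\|_0\ge cb_i$, that is, $n_i\|\mathbf C_i\|_0\ge cn$. ∎

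### E.2 Proof of Proposition 3

We use two standard facts [BCS97, Ch. 15]. First, $\mathrm{rk}(a,b,e)\ge(abe)^{\omega/3}$. Second, $\mathrm{rk}(m,m,m)\le K_\varepsilon m^{\omega+\varepsilon}$ for every $\varepsilon>0$.

Since $\omega\le3$, Corollary 1 shows that a decoder with range $\mathbb R^n$ has bilinear cost at least

$$
\sum_i(n_ik_ik_{i+1})^{\omega/3}\ge T^{\omega/3}\ge c\,n^{\omega/2}.
$$

Conversely, take the decoder of Theorem 1(b) with $s=n$. If $n_i\le\sqrt n$, all three dimensions of the product $\mathbf B_i\mathbf C_i$ are at most $K\sqrt n$. If $n_i>\sqrt n$, the product splits into $n/b_i^2$ products whose dimensions are at most $Kb_i$, where $b_i<\sqrt n$. Since $\omega\ge2$, the rank is at most $K_\varepsilon n^{(\omega+\varepsilon)/2}$ in both cases. Summing over the $O(\log n)$ layers proves the claim. ∎
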